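\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Distributed Event-Triggered Optimization with Coupled Constraints at the Centralized Accelerated Rate with $O(\log k)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies convex problems in which agents with private costs and set constraints share affine equality and nonlinear inequality constraints. For these problems, Huang, Zeng, Meng and Sun gave an event-triggered algorithm with an ergodic $O(1/k)$ rate and no guaranteed reduction in the number of transmissions. We construct a deterministic algorithm, valid on every strongly connected digraph, whose objective error and scaled constraint violation after $k$ iterations are at most $(2+\eta)LR^2/k^2$ once a transient has passed, while each link has carried only $O(\log k)$ bits in total. Here $L$ is a smoothness constant, $R$ bounds the diameter of the domain, and $\eta>0$ is arbitrary. The rate matches the classical bound for Nesterov's centralized method up to $\eta$ in the leading constant, and the growth of the bit count in $k$ is optimal. The numbers of agents and constraints enter the transient and the bit count polynomially, but do not enter the leading constant. No strong convexity is assumed.
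\end{abstract}

\section{Introduction}
In economic dispatch, flow control and other resource-sharing tasks, each agent chooses its own decision at its own cost, and all the decisions together must respect a few shared budgets. Distributed algorithms for such constraint-coupled problems consume two resources, local gradient evaluations and communication. This paper asks whether saving one of them has to be paid for with the other.

For general convex costs and nonlinear coupled constraints, asymptotic convergence was shown in \cite{LWY} and an $O(1/k)$ rate in \cite{WWL}. More recently, non-ergodic rates were obtained in \cite{QQLS}, an $o(1/k)$ rate in \cite{Ran}, and an $O(1/k)$ dual rate for strongly convex costs on time-varying digraphs in \cite{KA}. For affine constraints, accelerated complexity bounds are given in \cite{Y1,Y2,Obz}. In the merely convex case, the communication bounds of these methods grow polynomially with the inverse accuracy. With all data in one place, the rate $O(1/k^2)$ is attainable under nonlinear constraints if each step solves a linearized subproblem \cite{ZL}. When the coupling has low dimension, one can also nest an accelerated method inside a cutting-plane method \cite{Xu,GAG}. This needs few outer iterations, but it multiplies the number of gradient evaluations by a power of the dimension and by logarithms of the accuracy.

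Event-triggering aims to reduce communication by sending a variable only after it has changed enough. Huang, Zeng, Meng and Sun \cite{HZMS} applied it to the present problem. They established convergence of the iterates and an $O(1/k)$ rate for the Lagrangian value at the averaged iterate. The saving is shown there by simulation, and the theorems allow a real vector to be sent at every iteration. Bounding the communication needed by an event-triggered method was raised as a problem in \cite{LLS}. A separate literature, begun by Tsitsiklis and Luo \cite{TL} and continued in \cite{Gha}, minimizes sums of convex functions with a number of bits polylogarithmic in the accuracy. Applied to our problem, these protocols would call a high-accuracy local solver for every cut, and so incur the same kind of loss as the nested methods.

Our aim is to remove this loss. The contributions are as follows.
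\begin{enumerate}
\item[\textbf{c1)}] We give an algorithm with error at most $(2+\eta)LR^2/k^2$ that sends $O(\log k)$ bits per link in its first $k$ iterations (Theorem~\ref{th1}). For accuracy $\epsilon$ it needs $O(\epsilon^{-1/2})$ gradient evaluations and $O(\log(1/\epsilon))$ bits. The guarantee of \cite{HZMS} is $O(1/\epsilon)$ evaluations and as many real vectors. Our bound controls the objective and the constraint violation separately, and it covers unbalanced digraphs, which \cite{HZMS} leaves to future work.
\item[\textbf{c2)}] Both bounds have the optimal order in $k$, and the rate is within a factor $2+O(\eta)$ of the lower bound for centralized unconstrained minimization. Unlike in \cite{Xu,GAG}, no dimensional or logarithmic factor multiplies the leading term of the gradient count. To our knowledge, the two bounds have not been attained together before.
\item[\textbf{c3)}] A variant that knows no constant of the cost or constraint functions converges to a specified solution at a rate arbitrarily close to $O(1/k^2)$, with $O(\log^2k)$ bits (Theorem~\ref{th2}).
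\end{enumerate}
These are complexity results. Their price is a heavier local step than in \cite{HZMS} and a large constant in the transient and the bit count (Remark~\ref{cost}).

Section II fixes the model and the problem. Section III contains the algorithm and the theorems, Section IV discusses their sharpness, and Section V concludes. The theorems are proved in the Appendix.

\section{Preliminaries and formulation}
Notation: $\Vert\cdot\Vert$ is the Euclidean norm, $\dist$ is the associated distance to a set, and $\mathrm{col}(\cdot)$ stacks vectors. For a vector $w$, $[w]_+$ and $|w|$ are taken componentwise. The gradient of an affine function is called its slope.

\subsection{Graph Theory}
The agents are the nodes $1,\ldots,N$, $N\ge2$, of a directed graph $\mathcal G$. Each knows $N$ and its own label. In one \emph{iteration}, an agent either evaluates its own functions and their gradients at one point, or sends one message to each out-neighbor. Local computation is exact, and messages are finite bit strings.

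All communication takes place in \emph{exchanges}. An exchange lasts $N$ iterations. Each agent may issue one labelled report, and every agent passes on each report once, as soon as it has seen it. If $\mathcal G$ is strongly connected, all agents end up with all reports. With reports of $B$ bits, a link carries $O(N(B+\log N))$ bits, including one bit for each iteration of the exchange in which it is silent. The times of the exchanges will be determined by earlier reports, so no uncounted information is carried by timing. A quantity is \emph{public} if it can be computed from the reports and the common parameters.

\subsection{Convex property}
If $\phi$ is convex with $L$-Lipschitz gradient on a convex set $X$, then
\begin{equation}\label{smooth}
0\le \phi(x)-\phi(\xi)-\nabla\phi(\xi)^T(x-\xi)\le \tfrac L2\Vert x-\xi\Vert^2,\qquad x,\xi\in X.
\end{equation}
If $\phi$ is any convex function and $z^+$ minimizes $\phi+\frac12\Vert\cdot-z\Vert^2$ over $X$, then
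\begin{equation}\label{three}
\phi(z^+)+\tfrac12\Vert z^+-z\Vert^2+\tfrac12\Vert z^+-x\Vert^2\le\phi(x)+\tfrac12\Vert z-x\Vert^2,\qquad x\in X.
\end{equation}

\subsection{Problem formulation}
The problem, as in \cite{HZMS}, is
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Ng_i(x_i)\le0,\quad\sum_{i=1}^Nh_i(x_i)=0.
\end{equation}
Here $\Omega=\prod_i\Omega_i$ with $\Omega_i\subset\R^{n_i}$, the functions $g_i$ and $h_i$ take values in $\R^p$ and $\R^q$, and $m=p+q\ge1$. Only agent $i$ knows $(f_i,g_i,h_i,\Omega_i)$. The starting point is $x_0=\mathrm{col}(x_{i,0})\in\Omega$. Put $\psi_i=\mathrm{col}(g_i,h_i)$, $\psi(x)=\sum_i\psi_i(x_i)$, $\Upsilon=\R^p_{\le0}\times\{0\}^q$ and $\Theta=\R^p_{\ge0}\times\R^q$. The coupled constraints then read $\psi(x)\in\Upsilon$.

\begin{Assumption}\label{a1}
$\mathcal G$ is strongly connected.
\end{Assumption}

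\begin{Assumption}\label{a2}
(i) Each $\Omega_i$ is closed and convex. On $\Omega_i$, $f_i$ and the components of $g_i$ are convex with Lipschitz gradients, and $h_i$ is affine.
(ii) Problem \eqref{prob} has a solution $x^*$, with value $f^*$, and there is $\lambda^*\in\Theta$ such that $f(x)+(\lambda^*)^T\psi(x)\ge f^*$ on $\Omega$.
\end{Assumption}

\begin{Assumption}\label{a3}
Agent $i$ knows a compact convex set $X_i\subset\Omega_i$ containing $x_{i,0}$, and all agents know numbers $\rho,L,R,M>0$, such that the following holds with $X=\prod_iX_i$ and $\Lambda=\{\lambda\in\Theta:\Vert\lambda\Vert\le\rho\}$.
(i) The diameter of $X$ is at most $R$. On $X_i$, we have $|f_i|+\rho\Vert\psi_i\Vert\le M$, and $f_i+\lambda^T\psi_i$ has an $L$-Lipschitz gradient for every $\lambda\in\Lambda$.
(ii) $x^*\in X$ and $\rho\ge2\Vert\lambda^*\Vert$.
\end{Assumption}

\begin{Remark}
Assumption \ref{a2}(ii) holds for a solvable problem under Slater's condition. One may take $X_i=\Omega_i$ when $\Omega_i$ is bounded. A multiplier bound is also implicit in the step-size rule of \cite{HZMS}: it uses a Lipschitz constant of the Lagrangian gradient, and for nonaffine $g_i$ this constant grows with the multiplier. Theorem~\ref{th2} dispenses with Assumption~\ref{a3}.
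\end{Remark}

We use an exact penalty and divide the budgets among the agents, as in primal decomposition (cf.\ \cite{NN}). Let $\sigma(w)=\max_{\lambda\in\Lambda}\lambda^Tw=\rho\dist(w,\Upsilon)$, and define
\[
P(x)=f(x)+\sigma(\psi(x)),\qquad P^*=\min_XP,\qquad F_i(x_i,y_i)=f_i(x_i)+\sigma(\psi_i(x_i)-y_i).
\]
Each $F_i$ is jointly convex, being a maximum of convex functions. The \emph{allocations} $y=\mathrm{col}(y_i)$ range over the subspace $S=\{y\in\R^{Nm}:\sum_iy_i=0\}$, of dimension $d=(N-1)m$.

\begin{Lemma}\label{pen}
For $x\in\Omega$, $P(x)=\min_{y\in S}\sum_iF_i(x_i,y_i)$. Under Assumptions \ref{a2} and \ref{a3}(ii), $P^*=P(x^*)=f^*$ and
\[
\max\{|f(x)-f^*|,\ \tfrac\rho2\dist(\psi(x),\Upsilon)\}\le P(x)-f^*,\qquad x\in\Omega.
\]
\end{Lemma}
\begin{proof}
Since $\sigma$ is sublinear, $P(x)\le\sum_iF_i(x_i,y_i)$, with equality for $y_i=\psi_i(x_i)-\psi(x)/N$. Next, $f^*-f(x)\le(\lambda^*)^T\psi(x)\le\frac\rho2\dist(\psi(x),\Upsilon)$. Hence $P(x)-f^*\ge\frac\rho2\dist(\psi(x),\Upsilon)\ge f^*-f(x)$. Finally, $P\ge f$ and $P(x^*)=f^*$.
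\end{proof}

\section{Main results}
The algorithm has two layers. The first maintains coordinates in which the nearly optimal allocations form a well-rounded set. It works at an accuracy coarser than the current error by a large constant factor, so it takes only a small fraction of the gradient evaluations. The second layer is an accelerated method that gains this constant factor back. In the maintained coordinates, it needs only a constant number of short messages to do so.

\subsection{Distributed algorithm design}
Fix $\eta\in(0,1]$. The following constants depend only on $N,m,\eta$, and are bounded by a polynomial in $Nm/\eta$:
\begin{gather*}
\kappa=\frac1{4d},\quad r=\frac\kappa{\sqrt d},\quad H=24N+\frac{12}r,\quad J=\frac{NH}r,\quad Z=1+\frac{2J(NH+4)}\kappa,\\
\Pi=(2d+1)\lceil1+26d^2\ln(2J)\rceil,\quad \tau=\frac\eta{40},\quad C=\Big(\frac{5\Pi}\tau\Big)^2,\\
\gamma=\frac{\tau^3}C,\quad\beta=\frac{J^2}\gamma,\quad\nu=\Big\lceil\frac{40NJ^2}{\gamma^2}\Big\rceil,\quad\delta=\frac1\nu .
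\end{gather*}
To \emph{round} a scalar or a vector in $\R^d$ is to replace each entry by a nearest multiple of $\delta/d$. The error has norm at most $\delta$.

Let $\B$ be the closed unit ball of $\R^d$, and let $\D=\{\pm\kappa e_1,\ldots,\pm\kappa e_d\}$, where $e_1,\ldots,e_d$ are the coordinate vectors. Then $r\B\subset\mathrm{conv}\,\D$. Since $\D=-\D$, every affine function $a$ satisfies
\begin{equation}\label{aff}
\max_\B|a|\le r^{-1}\max_\D|a|.
\end{equation}

\begin{Definition}
A \emph{frame of accuracy $\eps>0$} consists of public data: a point $c\in S$, a linear bijection $T=\mathrm{col}(T_i):\R^d\to S$, and affine functions $a_i:\R^d\to\R$ whose sum is a constant $\bar a$. With
\[
G_i(x_i,u)=F_i(x_i,c_i+T_iu)-a_i(u),\qquad\varphi_i(u)=\frac1\eps\min_{x_i\in X_i}G_i(x_i,u),\qquad\varphi=\sum_i\varphi_i,
\]
and $\varphi^*=\min\varphi$, we require:
\begin{enumerate}
\item[(F1)] $\{u:\varphi(u)\le\varphi^*+1\}\subset\B$;
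\item[(F2)] $G_i\ge0$ on $X_i\times\B$ for every $i$;
\item[(F3)] for every $v\in\D$, agent $i$ stores a point $x_i[v]\in X_i$ with $G_i(x_i[v],v)\le H\eps$.
\end{enumerate}
\end{Definition}
By Lemma \ref{pen}, the minimum $\varphi^*$ is attained and $P^*=\bar a+\eps\varphi^*$. By taking convex combinations, agent $i$ can produce a point $x_i[v]$ as in (F3) for every $v\in r\B$.

The \emph{initial frame} has accuracy $\eps_0=2NM+LR^2$, with $c=0$, $a_i\equiv-M$ and $x_i[v]=x_{i,0}$. Its map $T$ is $4\eps_0/\rho$ times a fixed isometry from $\R^d$ onto $S$.

\emph{1) The local step.} Let $G_i(x_i,u;\xi)$ be $G_i(x_i,u)$ with $f_i$ and $\psi_i$ replaced by their linearizations at $\xi\in X_i$. Applying \eqref{smooth} to $f_i+\lambda^T\psi_i$ and maximizing over $\lambda\in\Lambda$ gives
\begin{equation}\label{model}
G_i(x_i,u;\xi)\le G_i(x_i,u)\le G_i(x_i,u;\xi)+\tfrac L2\Vert x_i-\xi\Vert^2 .
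\end{equation}
For integers $t\ge0$, put
\[
A_t=\frac{t(t+1)}{4L},\qquad\alpha_t=A_{t+1}-A_t=\frac{t+1}{2L},\qquad\theta_t=\frac{\alpha_t}{A_{t+1}}=\frac2{t+2}.
\]
Given a compact convex set $U\subset\R^d$ and a price $\pi_i\in\R^d$, a \emph{local step} updates the state $(x_i,z_i,u_i)\in X_i\times X_i\times U$ by
\begin{subequations}\label{step}
\begin{align}
\xi_i&=(1-\theta_t)x_i+\theta_tz_i,\\
(z_i^+,w_i)&\in\argmin_{(z,w)\in X_i\times U}\Big\{G_i(z,w;\xi_i)+\pi_i^Tw+\frac{\Vert z-z_i\Vert^2}{2\alpha_t}\Big\},\label{sub}\\
x_i^+&=(1-\theta_t)x_i+\theta_tz_i^+,\qquad u_i^+=(1-\theta_t)u_i+\theta_tw_i,
\end{align}
\end{subequations}
and increases the counter $t$ by one. It uses one evaluation, at $\xi_i$, and no communication. This is Nesterov's step for max-type functions \cite[Sec.~2.3]{Nes}, \cite{ZL}, in the form of \cite{Tse}, with no proximal term on $w$.

\emph{2) Probes.} To \emph{probe} a point $u$, agent $i$ runs $t_\eps=\lceil\sqrt{2LR^2/\eps}\,\rceil$ local steps on a separate state. It starts from $(x_{i,0},x_{i,0},u)$ and $t=0$, with $U=\{u\}$ and $\pi_i=0$. Let $\check x_i$ be the final value of $x_i$, and let $\xi_{i,t}$ be the evaluation points. The agent then takes an affine function $\ell_i$ that supports, at $u$, the finite convex function
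\[
u'\mapsto\frac1{\eps A_{t_\eps}}\min_{x_i\in X_i}\sum_{t<t_\eps}\alpha_tG_i(x_i,u';\xi_{i,t}).
\]
The result satisfies
\begin{equation}\label{probe}
\ell_i\le\varphi_i\ \text{ on }\R^d,\qquad G_i(\check x_i,u)/\eps\le\ell_i(u)+1 .
\end{equation}
The first inequality follows from \eqref{model}. The second follows by summing Lemma~\ref{acc} of the Appendix over $t$, since $R^2/(2A_{t_\eps})\le\eps$.

\emph{3) Refining a frame.} Algorithm \ref{alg1} halves $\eps$. It adapts the shallow-cut ellipsoid rounding method \cite[Secs.~3.3 and 4.6]{GLS}. Reports are written in the coordinates of the old frame, in the spirit of zooming quantizers \cite{BL}, so their length does not grow as $\eps\to0$. Ties are broken by a fixed public rule.

\begin{algorithm}[htb]
\caption{Refinement of a frame of accuracy $\eps$}\label{alg1}
\begin{algorithmic}[1]
\STATE Start with the ellipsoid $E=o+Q\B$, where $o=0$ and $Q=I$.
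\STATE Let $u^v=o+Qv$ for $v\in\D\cup\{0\}$. If some $u^v\notin\B$, put $s=u^v$ and go to line 7.
\STATE For each $v$, every agent probes $u^v$ and obtains $\check x_i^v$ and $\ell_i^v$, with slope $s_i^v$. An exchange follows. If $\Vert s_i^v\Vert>Z$, agent $i$ reports a flag and the rounded vector $Zs_i^v/\Vert s_i^v\Vert$. Otherwise it reports $\ell_i^v(u^v)$ and $s_i^v$, both rounded. These define a public affine function $\hat\ell_i^v$.
\STATE If some report is flagged, let $s$ be its vector and go to line 7.
\STATE Let $\hat\ell^v=\sum_i\hat\ell_i^v$. If $\hat\ell^v(u^v)\ge\hat\ell^0(o)+N+3$ for some $v$, let $s$ be the slope of $\hat\ell^v$ and go to line 7.
\STATE Let $\chi(v)=\hat\ell^0(o+Qv)-\hat\ell^0(o)$. \textbf{Return} $\eps'=\eps/2$, $c'=c+To$, $T'=TQ$, $x_i'[v]=\check x_i^v$ and
\[
a_i'(v)=a_i(o+Qv)+\eps\big(\hat\ell_i^0(o+Qv)-\chi(v)/N-6/r\big).
\]
\STATE Replace $E$ by $o+Q\,\mathcal E(Q^Ts/\Vert Q^Ts\Vert)$, with $\mathcal E$ as in Lemma \ref{ell}. Update $o$ and $Q$ accordingly and go to line 2.
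\end{algorithmic}
\end{algorithm}

\emph{4) Event-triggered acceleration.} The main run is divided into stages $j=1,2,\ldots$. In stage $j$ the counter goes from $t_j^-$ to $t_j$ in $\nu$ blocks of $b_j$ local steps, where $t_0=0$ and
\begin{equation}\label{sched}
t_j^-=\lfloor(1-\tau^2)t_{j-1}\rfloor,\qquad b_j=\lceil\tau t_{j-1}/\nu\rceil+1,\qquad t_j=t_j^-+\nu b_j.
\end{equation}
The variable $u_i$ is agent $i$'s proposal for the allocation, and $\tilde u_i$ is its last public value. During a block, the price is frozen at
\begin{equation}\label{price}
\pi_i=\beta\eps(\tilde u_i-\tilde u_{\rm av}),\qquad\tilde u_{\rm av}=\frac1N\sum_i\tilde u_i.
\end{equation}
After each block there is an exchange, governed by the triggering rule
\begin{equation}\label{trig}
\text{agent $i$ reports if and only if }\ \Vert u_i-\tilde u_i\Vert>\delta .
\end{equation}
The report is the rounded $u_i$, which becomes the new $\tilde u_i$. Thus $\Vert u_i-\tilde u_i\Vert\le\delta$ after every such exchange. The threshold is constant, but it is measured in the current frame.

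At the end of a stage, the agents move to a common allocation $\hat y$ without further messages. With $\Delta=\delta+\max_i\Vert\tilde u_i-\tilde u_{\rm av}\Vert$ and $\vartheta=\Delta/(\Delta+r)$, they set
\begin{equation}\label{rec}
v_i=\frac r\Delta(\tilde u_{\rm av}-u_i)\in r\B,\qquad x_i\leftarrow(1-\vartheta)x_i+\vartheta x_i[v_i],\qquad\hat y=c+(1-\vartheta)T\tilde u_{\rm av}.
\end{equation}
Algorithm \ref{alg2} assembles these steps. Its output $\hat x_k$ at iteration $k$ is the point recorded in the last completed stage, or $x_0$ if there is none. The index $k$ counts all iterations, including those spent on probes and exchanges.

\begin{algorithm}[htb]
\caption{Event-triggered accelerated algorithm}\label{alg2}
\begin{algorithmic}[1]
\STATE Take the initial frame and set $x_i=z_i=x_{i,0}$.
\FOR{$j=1,2,\ldots$}
\STATE While $\eps>CLR^2/t_j^2$, refine the frame by Algorithm \ref{alg1}.
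\STATE Set $u_i=\tilde u_i=0$ if $j=1$, and $u_i=\tilde u_i=T^{-1}(\hat y-c)$ otherwise.
\STATE Set $t=t_j^-$ and $z_i\leftarrow(1-\tau^2)z_i+\tau^2x_{i,0}$.
\STATE Repeat $\nu$ times: compute \eqref{price}, take $b_j$ steps \eqref{step} with $U=\B$, and apply \eqref{trig}.
\STATE Apply \eqref{rec}. Each agent records its $x_i$ as output.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next proposition shows that the first layer is correct and that its cost in messages does not depend on $\eps$.

\begin{Proposition}\label{frame}
Let Assumptions \ref{a1}, \ref{a2}(i) and \ref{a3}(i) hold. The initial frame satisfies (F1)--(F3). Given a frame of accuracy $\eps$, Algorithm \ref{alg1} returns a frame of accuracy $\eps/2$. It uses at most $\Pi$ probes per agent and $\Pi$ exchanges, with reports of $O(d\log(d\nu Z))$ bits.
\end{Proposition}
\begin{proof}
\textbf{Initial frame:} We have $G_i\ge f_i+M\ge0$, and $G_i(x_{i,0},v)\le2M+4\kappa\eps_0\le2\eps_0$ for $v\in\D$. This gives (F2) and (F3). For $y\in S$ we have $\sum_i[-y_i]_+=\frac12\sum_i|y_i|$, so for $x\in X$,
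\[
\sum_iF_i(x_i,y_i)\ge\sum_i\sigma(-y_i)-NM\ge\rho\Big\Vert\sum_i[-y_i]_+\Big\Vert-NM\ge\frac\rho2\Vert y\Vert-NM.
\]
Since $P^*\le NM$, the inequality $\varphi(u)\le\varphi^*+1$ implies $\frac\rho2\Vert Tu\Vert\le2NM+\eps_0\le2\eps_0$. This gives (F1).

\textbf{The target set:} Consider any frame, and let $Y=\{\varphi\le\varphi^*+\frac12\}\subset\B$. By (F1)--(F3), $0\le\varphi^*\le NH$ and $\varphi\le NH$ on $r\B$. Contracting $r\B$ toward a minimizer of $\varphi$ by the factor $1/(2NH)$ shows that $Y$ contains a ball of radius $1/(2J)$.

For $u^v\in\B$, \eqref{probe} and (F2) give $\ell_i^v(u^v)\ge-1$. If the report is not flagged, then also $\ell_i^v(u^v)\le\varphi_i(0)+Z\le H+Z$. This proves the bound on the length of the reports. For unflagged reports we also have
\begin{equation}\label{round}
|\hat\ell_i^v-\ell_i^v|\le3\delta\le1/N\quad\text{on }\B.
\end{equation}

\textbf{Validity of the cuts:} We claim that whenever line 7 is reached, $s\ne0$ and, for the test point $u^v$ that produced $s$,
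\begin{equation}\label{cut}
s^T(u-u^v)\le\kappa\Vert s\Vert/(2J)\qquad\text{for all }u\in Y.
\end{equation}
For line 2, the left side is negative because $Y\subset\B$. For line 4, (F2) gives $\varphi_i\le\varphi$ on $\B$, so
\[
(s_i^v)^T(u-u^v)=\ell_i^v(u)-\ell_i^v(u^v)\le\varphi(u)+1\le NH+\tfrac32 .
\]
After shortening and rounding, $s^T(u-u^v)\le NH+4=\kappa(Z-1)/(2J)$, while $\Vert s\Vert\ge Z-1$. For line 5, \eqref{probe} and \eqref{round} give
\[
\hat\ell^v(u)\le\varphi(u)+1\le\varphi(o)+\tfrac32\le\hat\ell^0(o)+N+\tfrac52\le\hat\ell^v(u^v)-\tfrac12 .
\]
So $s^T(u-u^v)\le-\frac12$, and the claim is proved.

Suppose that $Y\subset E$, as holds at the start. Comparing the widths of $E$ and of the ball in $Y$ in direction $s$ gives $\Vert Q^Ts\Vert\ge\Vert s\Vert/(2J)$. By \eqref{cut}, $s^T(u-o)\le2\kappa\Vert Q^Ts\Vert$ on $Y$. By Lemma \ref{ell}, the next ellipsoid contains $Y$, and its volume is at most $e^{-1/(26d)}$ times that of $E$. The volume never falls below $(2J)^{-d}\mathrm{vol}\,\B$, so there are at most $26d^2\ln(2J)$ cuts. Each pass uses at most $2d+1$ probes and exchanges, which gives the bound $\Pi$.

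\textbf{The returned frame:} The sum of the $a_i'$ is constant by the definition of $\chi$. Condition (F1) for the new frame is the inclusion $Y\subset E$. Since the test in line 5 failed, \eqref{probe} and \eqref{round} give
\begin{equation}\label{acceptance}
\varphi(u^v)\le\sum_iG_i(\check x_i^v,u^v)/\eps\le\hat\ell^0(o)+2N+4,\qquad v\in\D.
\end{equation}
As $\hat\ell^0(u^v)\le\varphi(u^v)+1$, we get $\chi\le2N+5\le5N$ on $\D$. The function $\chi$ is linear, so $|\chi|\le5N$ on $\D$. By \eqref{aff} and \eqref{round}, every $v\in\B$ satisfies $|\chi(v)|\le5N/r$ and $|(\hat\ell_i^0-\ell_i^0)(o+Qv)|\le1/r$. Since $G_i/\eps\ge\ell_i^0$ everywhere, the new functions satisfy
\[
G_i'(x_i,v)/\eps=G_i(x_i,o+Qv)/\eps-\hat\ell_i^0(o+Qv)+\chi(v)/N+6/r\ge0,\qquad v\in\B,
\]
which is (F2). Finally, fix $v\in\D$. The $N$ numbers $G_i(\check x_i^v,u^v)/\eps-\hat\ell_i^0(u^v)$ are each at least $-1/N$. By \eqref{acceptance}, their sum is at most $2N+4-\chi(v)\le7N+4$. Each is therefore at most $7N+5$, and $G_i'(\check x_i^v,v)/\eps\le7N+10+6/r\le H/2$. This is (F3).
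\end{proof}

\subsection{Convergence analysis}
Our main result bounds the error and the communication of the same run. It is proved in Appendix A.

\begin{Theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\eta\in(0,1]$, and put $\mathcal L_k=\log_2\big(2k+kM/(LR^2)\big)$. There is a number $K$, depending only on $N,m,\eta$ and bounded by a polynomial in $Nm/\eta$, such that Algorithm \ref{alg2} has the following properties.
\begin{enumerate}
\item[(i)] For every $k\ge1$, each link carries at most $K\mathcal L_k$ bits during the first $k$ iterations.
\item[(ii)] For every $k$ with $k\ge K\mathcal L_k$,
\begin{equation}\label{rate}
P(\hat x_k)-P^*\le\frac{L\,(2\Vert x_0-x^*\Vert^2+\eta R^2)}{k^2}.
\end{equation}
The same bound holds for $|f(\hat x_k)-f^*|$ and for $\frac\rho2\dist(\psi(\hat x_k),\Upsilon)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The classical bound for the accelerated method, run on $P$ by one processor that holds all the data, is $2L\Vert x_0-x^*\Vert^2/k^2$. Theorem \ref{th1} comes arbitrarily close to it, although only $O(\log k)$ of the $k$ iterations involve communication. Algorithm \ref{alg1} alone, with output $x_i[0]$, would be a nested method of the kind used in \cite{Xu,GAG}, and its error bound would be larger by a factor of order $NH\Pi^2$. The second layer removes this factor. Freezing the gradient of one smooth term over many steps is related to gradient sliding \cite{LO}. What the frames add is that the number of price updates per stage does not depend on the accuracy.
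\end{Remark}

\begin{Remark}\label{cost}
Subproblem \eqref{sub} is a convex program built from one gradient evaluation, as in \cite{ZL}, and it costs more than the projection used in \cite{HZMS}. Each probe also ends with the minimization of a stored model. Reports are relayed through the whole network. We have not optimized $K$, whose degree is high: $\nu$ alone is of order $N^3d^{18}\eta^{-10}$ up to logarithms. The theorem is therefore a statement about high accuracy for fixed $N$ and $m$, with arbitrary local dimensions $n_i$. The bit bound holds even if every test \eqref{trig} fires, because the frames allow the tests themselves to be rare.
\end{Remark}

The second result removes Assumption \ref{a3} and gives convergence of the decisions to a single point. It is proved in Appendix B.

\begin{Theorem}\label{th2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\omega(k)\ge1$ be any nondecreasing unbounded sequence. There is a restarted version of Algorithm \ref{alg2}, which uses no Lipschitz constant and no bound on a solution or a multiplier, with the following properties. Its output $\hat x_k$ converges to the solution of \eqref{prob} nearest to $x_0$, it satisfies
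\[
|f(\hat x_k)-f^*|+\dist(\psi(\hat x_k),\Upsilon)=O(\omega(k)/k^2),
\]
and each link carries $O(\log^2k)$ bits during the first $k$ iterations. The implied constants may depend on the problem.
\end{Theorem}

\section{Examples showing sharpness}
We report no simulation. Instead, two examples show how little room Theorem \ref{th1} leaves.

\emph{The rate.} Let $\psi_i\equiv0$, and let only agent 1 have a nontrivial decision and cost. Drori \cite{Dro} showed that in dimension at least $k+1$, no deterministic method with $k$ first-order evaluations guarantees an error below $(1-o(1))LD^2/k^2$ for all convex functions with $L$-Lipschitz gradient and a minimizer within distance $D$ of $x_0$. Take for $X_1$ the ball of radius $D$ about the starting point, and subtract the initial cost. Then $R=2D$ and $M=2LD^2$ are admissible. Since $K$ does not depend on $n_1$, the bound \eqref{rate} is within a factor $2+4\eta+o(1)$ of the best possible.

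\emph{The bits.} This is the covering argument of \cite{TL}. Let $p=0$, $f_i\equiv0$ and $\Omega_i=X_i=[0,1]^m$. Let $h_1(x_1)=x_1$, $h_2\equiv-\varsigma$ with $\varsigma\in[0,1]^m$, and $h_i\equiv0$ for $i>2$. Assumptions \ref{a2} and \ref{a3} hold with $\lambda^*=0$ and constants independent of $\varsigma$. Suppose that a deterministic algorithm guarantees a constraint violation of at most $\epsilon$ at iteration $k$. The output of agent 1 is a function of the messages it has received and their times, and its possible values must cover $[0,1]^m$ to within $\epsilon$. By volume, there are at least $(2\epsilon)^{-m}$ such histories. So even a violation of order $1/k$ requires agent 1 to receive $m\log_2k-O(1)$ bits, when information carried by timing is counted.

\section{Conclusion}
For smooth convex problems with coupled equality and inequality constraints, the centralized accelerated rate and a logarithmic number of communicated bits can be achieved by one algorithm on any strongly connected digraph. Asymptotically, saving communication therefore costs almost nothing in gradient evaluations. It remains open how small the dependence of $K$ on $N$ and $m$ can be made, and whether a single projection per evaluation can replace subproblem \eqref{sub}.

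\appendix
We first prove two lemmas and a bound for the end of each stage. Up to and including the proof of \eqref{rate}, we use only Assumptions \ref{a1}, \ref{a2}(i) and \ref{a3}(i), and $x^*$ may be any minimizer of $P$ over $X$. Write $D=\Vert x_0-x^*\Vert\le R$.

\begin{Lemma}\label{acc}
Let $\Phi(x,u)=G_i(x,u)+\pi_i^Tu$ and $\Phi(x,u;\xi)=G_i(x,u;\xi)+\pi_i^Tu$. For all $(x,u)\in X_i\times U$, the step \eqref{step} satisfies
\[
A_{t+1}\Phi(x_i^+,u_i^+)+\tfrac12\Vert z_i^+-x\Vert^2\le A_t\Phi(x_i,u_i)+\alpha_t\Phi(x,u;\xi_i)+\tfrac12\Vert z_i-x\Vert^2 .
\]
\end{Lemma}
\begin{proof}
We have $x_i^+-\xi_i=\theta_t(z_i^+-z_i)$ and $LA_{t+1}\theta_t^2\le1$. Using \eqref{model} and the joint convexity of $\Phi(\cdot,\cdot;\xi_i)$,
\[
A_{t+1}\Phi(x_i^+,u_i^+)\le A_t\Phi(x_i,u_i)+\alpha_t\Phi(z_i^+,w_i;\xi_i)+\tfrac12\Vert z_i^+-z_i\Vert^2 .
\]
Now apply \eqref{three} to the convex function $z\mapsto\alpha_t\min_{w\in U}\Phi(z,w;\xi_i)$.
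\end{proof}

The next lemma is a form of the standard shallow-cut estimate \cite{GLS}.

\begin{Lemma}\label{ell}
For a unit vector $n\in\R^d$, the ellipsoid
\[
\mathcal E(n)=\{v:\Vert v\Vert^2+\kappa(n^Tv+1)(n^Tv-2\kappa)\le1\}
\]
contains $\{v\in\B:n^Tv\le2\kappa\}$ and has volume at most $e^{-1/(26d)}\mathrm{vol}\,\B$.
\end{Lemma}
\begin{proof}
The product is nonpositive on the given set, which proves the inclusion. Completing the square shows that $\mathcal E(n)$ has $d-1$ semi-axes $\varrho$ and one semi-axis $\varrho/\sqrt{1+\kappa}$, where
\[
\varrho^2=1+2\kappa^2+\frac{\kappa^2(1-2\kappa)^2}{4(1+\kappa)}\le1+\frac94\kappa^2.
\]
The logarithm of the volume ratio is at most $\frac98d\kappa^2-\frac\kappa2+\frac{\kappa^2}4\le-\frac5{32}\kappa\le-\frac1{26d}$.
\end{proof}

By \eqref{sched}, $t_1=\nu$ and
\begin{equation}\label{growth}
\tau t_{j-1}+\nu\le\nu b_j\le\tau t_{j-1}+2\nu,\qquad(1+\tfrac\tau2)t_{j-1}\le t_j\le(1+\tau)t_{j-1}+2\nu .
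\end{equation}
In particular, $t_j\le4t_{j-1}$ for $j\ge2$. Since $\eps_0\ge CLR^2/t_1^2$ and each refinement halves $\eps$, the frame used in lines 4--7 of stage $j$ satisfies
\begin{equation}\label{eps}
\frac{CLR^2}{2t_j^2}<\eps\le\frac{CLR^2}{t_j^2}.
\end{equation}

\begin{Proposition}\label{stage}
Let $\Gamma_j=\sum_iF_i(x_i,\hat y_i)-P^*$ at the end of stage $j\ge1$. Then
\[
0\le P(x)-P^*\le\Gamma_j\le\frac{2L(D^2+\tau R^2)}{t_j^2}.
\]
\end{Proposition}
\begin{proof}
The first two inequalities follow from $x\in X$ and Lemma \ref{pen}. Let $V_j=A_{t_j}\Gamma_j+\frac12\Vert z-x^*\Vert^2$ at the end of stage $j$, and let $V_0=D^2/2$. We prove $V_j\le(D^2+\tau R^2)/2$ by induction, which gives the last inequality.

\textbf{Start of the stage:} By Lemma \ref{pen}, there is $u^*$ with $\bar a+\sum_iG_i(x_i^*,u^*)=P^*$, and $u^*\in\B$ by (F1). The common starting value of the $u_i$ also lies in $\B$. This is clear for $j=1$. For $j\ge2$, the induction hypothesis, \eqref{eps} and $C\ge96$ give
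\[
\Gamma_{j-1}\le3LR^2/t_{j-1}^2\le48LR^2/t_j^2\le\eps,
\]
so $\varphi(u_i)\le\varphi^*+1$ and (F1) applies. Hence $u_i\in\B$ throughout the stage.

Write $\mathbf u=\mathrm{col}(u_i)$ and $u_{\rm av}=\frac1N\sum_iu_i$, and define
\[
W(\mathbf u)=\frac{\beta\eps}2\sum_i\Vert u_i-u_{\rm av}\Vert^2,\qquad
V=A_t\Big(\bar a+\sum_iG_i(x_i,u_i)+W(\mathbf u)-P^*\Big)+\frac12\Vert z-x^*\Vert^2 .
\]
After line 5 we have $W=0$ and $A_{t_j^-}\le(1-\tau^2)A_{t_{j-1}}$. For $j\ge2$ the term in parentheses equals $\Gamma_{j-1}\ge0$, and for $j=1$ it is multiplied by $A_0=0$. By convexity of the squared norm, at this moment
\begin{equation}\label{start}
V\le(1-\tau^2)V_{j-1}+\tau^2D^2/2 .
\end{equation}

\textbf{One block:} Let the block take the counter from $t$ to $t'=t+b_j$. Let $\tilde W$ be the tangent of $W$ at the public point $\tilde{\mathbf u}$ used in the block. Its slope is $\mathrm{col}(\pi_i)$ by \eqref{price}, and
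\begin{equation}\label{tangent}
0\le W(\mathbf u)-\tilde W(\mathbf u)\le\frac{\beta\eps}2\Vert\mathbf u-\tilde{\mathbf u}\Vert^2 .
\end{equation}
Let $\tilde V$ be $V$ with $\tilde W$ in place of $W$. Apply Lemma \ref{acc} with $(x,u)=(x_i^*,u^*)$ and sum over $i$. By \eqref{model} and $W(u^*,\ldots,u^*)=0$,
\[
\bar a+\sum_iG_i(x_i^*,u^*;\xi_i)+\tilde W(u^*,\ldots,u^*)\le P^*.
\]
Therefore $\tilde V$ does not increase during the block. By \eqref{tangent}, $V$ increases over the block by at most $\frac{\beta\eps}2A_{t'}\sum_i\Vert u_i'-\tilde u_i\Vert^2$, where $u_i'$ is the value at counter $t'$.

Let $u_i$ be the value at counter $t$. By \eqref{step}, $A_{t'}u_i'=A_tu_i+(A_{t'}-A_t)\bar w_i$ for some $\bar w_i\in\B$. Moreover, $A_{t'}-A_t\le b_jt'/(2L)$, $A_{t'}\ge t'^2/(4L)$ and $b_j\le\delta t_j$. Hence
\[
A_{t'}\Vert u_i'-u_i\Vert^2\le\frac{4(A_{t'}-A_t)^2}{A_{t'}}\le\frac{4b_j^2}L\le16\delta^2A_{t_j}.
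\]
Since $\Vert u_i-\tilde u_i\Vert\le\delta$, we obtain $A_{t'}\Vert u_i'-\tilde u_i\Vert^2\le34\delta^2A_{t_j}$. The $\nu=1/\delta$ blocks together therefore increase $V$ by at most
\begin{equation}\label{blocks}
17N\beta\delta\,\eps A_{t_j}.
\end{equation}

\textbf{End of the stage:} In \eqref{rec}, $(1-\vartheta)u_i+\vartheta v_i=(1-\vartheta)\tilde u_{\rm av}$ for every $i$. By convexity, (F2) and (F3), the value of $G_i$ at the new $x_i$ and this common point exceeds the old value $G_i(x_i,u_i)$ by at most $\vartheta H\eps\le\Delta H\eps/r$. Put $\zeta^2=\sum_i\Vert u_i-u_{\rm av}\Vert^2$. After the last exchange, $\Delta\le\zeta+3\delta$. The term $W=\beta\eps\zeta^2/2$ is absent from $V_j$. So $V_j$ exceeds the value of $V$ after the last block by at most
\begin{equation}\label{end}
\eps A_{t_j}\Big(J\zeta+3J\delta-\frac\beta2\zeta^2\Big)\le\eps A_{t_j}\Big(\frac{J^2}{2\beta}+3J\delta\Big).
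\end{equation}
The constants satisfy $J^2/(2\beta)=\gamma/2$ and $(17N\beta+3J)\delta\le20NJ^2\delta/\gamma\le\gamma/2$. By \eqref{eps}, $\eps A_{t_j}\le CR^2/2$. Adding \eqref{start}, \eqref{blocks} and \eqref{end}, and using $\gamma C=\tau^3$, we get
\[
V_j\le(1-\tau^2)V_{j-1}+\tau^2\,\frac{D^2+\tau R^2}2 .
\]
This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
We first bound the iteration $k_j$ at which stage $j$ ends.

Line 5 sets the counter back by $t_{j-1}-t_j^-\le\tau^2t_{j-1}+1\le\tau\nu b_j$, by \eqref{growth} and $\tau\nu\ge1$. So the number of local steps taken in line 6 during stages $1,\ldots,j$ lies between $t_j$ and $t_j/(1-\tau)\le(1+2\tau)t_j$.

Let $I_j$ be the number of refinements in these stages. By \eqref{eps}, $I_j\le\log_2(\eps_0t_j^2/(LR^2))$. The frames that were refined have accuracies that exceed $CLR^2/t_j^2$ and form a geometric sequence with ratio $1/2$. By Proposition \ref{frame}, the number of iterations spent on probes is at most
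\[
\Pi I_j+\Pi\,\frac{\sqrt2\,t_j}{\sqrt C\,(1-2^{-1/2})}\le\Pi I_j+\tau t_j.
\]
There are at most $\nu j+\Pi I_j$ exchanges, of $N$ iterations each. Altogether,
\begin{equation}\label{time}
t_j\le k_j\le(1+3\tau)t_j+(N+1)(\nu j+\Pi I_j).
\end{equation}

Now fix $k\ge1$, and let $j\ge0$ be the number of stages completed by iteration $k$. Then $t_j\le k$ and $t_{j+1}\le2k+2\nu$. By \eqref{growth}, $j\le\ln t_{j+1}/\ln(1+\tau/2)$. Together with the bound on $I_{j+1}$, this gives
\[
\nu(j+1)+\Pi I_{j+1}\le K_1\mathcal L_k .
\]
Here and below, $K_1$ and $K_2$ depend only on $N,m,\eta$ and are bounded by polynomials in $Nm/\eta$. Thus at most $K_1\mathcal L_k$ exchanges have begun by iteration $k$. Every report has $O(d\log(d\nu Z))$ bits, by Proposition \ref{frame} and because $u_i\in\B$ in \eqref{trig}. This proves (i).

By \eqref{time} and \eqref{growth},
\[
k<k_{j+1}\le(1+3\tau)(1+\tau)t_j+K_2\mathcal L_k .
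\]
Take $K\ge K_2/\tau$. If $k\ge K\mathcal L_k$, then $t_j\ge(1-5\tau)k$, and in particular $j\ge1$. For $\tau\le1/40$ we have $(1-5\tau)^{-2}\le1+14\tau\le2$. Proposition \ref{stage} now yields
\[
P(\hat x_k)-P^*\le\frac{2L(1+14\tau)(D^2+\tau R^2)}{k^2}\le\frac{L(2D^2+32\tau R^2)}{k^2},
\]
which implies \eqref{rate}. The last assertion of (ii) follows from Lemma \ref{pen}. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
We use Tikhonov regularization and slowly growing guesses of the constants. For $l=1,2,\ldots$, let $w_l=\min\{l,\omega(2^l)^{1/5}\}$ and $\mu_l=w_l^54^{-l}$. Round $l$ lasts exactly $2^l$ iterations. In it, Algorithm \ref{alg2} is run afresh with $\eta=1$, costs $f_i+\frac{\mu_l}2\Vert\cdot-x_{i,0}\Vert^2$, and
\[
X_i=\{x_i\in\Omega_i:\Vert x_i-x_{i,0}\Vert\le w_l\},\quad\rho=w_l,\quad R=2\sqrt N\,w_l,\quad L=w_l^2,\quad M=w_l^4 .
\]
If wrong guesses make an instruction undefined or a report too long, the agent concerned idles until the round ends. Let $x^l$ be the output at the end of round $l$, and let $\hat x_k$ be the output of the last completed round.

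By Assumption \ref{a2}(i) and $\mu_l\to0$, the true smoothness constant in round $l$ is $O(w_l)$, and the quantity bounded by $M$ is $O(w_l^3)$. So Assumption \ref{a3}(i) holds for all large $l$. Also $\mathcal L_{2^l}\le l+2$, so $2^l\ge K\mathcal L_{2^l}$ for all large $l$. For these $l$, Theorem \ref{th1}(i) and \eqref{rate} apply to the regularized problem, since their proofs used neither Assumption \ref{a2}(ii) nor \ref{a3}(ii). Round $l$ thus uses $O(l)$ bits per link, which gives $O(\log^2k)$ bits in total.

Let $x^\dagger$ be the point nearest to $x_0$ in the closed convex solution set of \eqref{prob}, and let $P_l=f+w_l\dist(\psi,\Upsilon)$. For large $l$ we have $x^\dagger\in X$ and $w_l\ge2\Vert\lambda^*\Vert$. Since $3LR^24^{-l}=12N\mu_l/w_l$, \eqref{rate} gives
\[
P_l(x^l)+\frac{\mu_l}2\Vert x^l-x_0\Vert^2\le f^*+\frac{\mu_l}2\Vert x^\dagger-x_0\Vert^2+\frac{12N\mu_l}{w_l}.
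\]
By Lemma \ref{pen}, $P_l(x^l)\ge f^*$. It follows that
\[
P_l(x^l)-f^*=O(\mu_l),\qquad\Vert x^l-x_0\Vert^2\le\Vert x^\dagger-x_0\Vert^2+24N/w_l .
\]
If $l$ is the last round completed by iteration $k$, then $2^l\le k<2^{l+2}$, so $\mu_l\le16\,\omega(k)/k^2$. Lemma \ref{pen} then gives the stated rate. Finally, $(x^l)$ is bounded, and each of its cluster points solves \eqref{prob} and is no farther from $x_0$ than $x^\dagger$. Hence $x^l\to x^\dagger$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
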